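\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Bdir}{B_{\mathrm{dir}}}
\newcommand{\Bprec}{B_{\mathrm{prec}}}
\newcommand{\Pid}{\Pi_d}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Capability Gating from Bayes' Rule: A Pathwise Proof\\ that Myopic Selection Is Arbitrarily Costly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that ranks experiments by the information they promise in the next few steps may never build the instrument that would settle its question. Hassoon and Dredze turned this observation into a theorem: for each lookahead depth there are instances on which all myopic planners exceed the optimal expected cost by any prescribed factor. Their proof invokes Wald's change-of-measure lower bound for sequential tests. We prove the theorem, for the same instances and planners, with one application of Bayes' rule. The argument uses no divergence, stopping-time identity, or testing bound, and its conclusion is stronger: the planner overpays on \emph{every run} (Theorem~\ref{thm:main}). The same inequality proves their extension to exploring planners, for which they gave only a sketch (Proposition~\ref{prop:explore}). We also compute the exact expected myopic cost and make explicit a scoring convention on which the separation depends.
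\end{abstract}

\section{Introduction}

An experimenter can often choose between repeating a crude measurement and assembling a precise instrument. If assembly takes more steps than the experimenter looks ahead, its first step appears worthless, while the crude measurement always appears worth something. A rule that follows these appearances repeats the crude measurement for as long as the question stays open.

\citet[Theorem~1]{hd2026} showed that the resulting loss has no bound. They regard the repeated measurements as a sequential hypothesis test, convert the confidence target into error probabilities under each hypothesis, and apply the relative-entropy lower bound on expected sample size. That bound rests in turn on Wald's identity and a change-of-measure inequality at a stopping time.

These steps can all be dropped. The goal is defined by the posterior, and a short record of noisy measurements cannot move the posterior far, whatever the outcomes are. Even the luckiest run is therefore long, and there is nothing to average.

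\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{An elementary proof (\S\ref{sec:theorem}).} We derive the separation from the definitions and Bayes' rule. It holds on every run, under an explicit condition on the parameters. A separate calculation, which the theorem does not use, gives the exact expected cost and recovers the rate in the original proof.
\item \textbf{A complete proof under exploration (\S\ref{sec:explore}).} The original argument for exploring planners was left as a sketch because it called for a finite-time, high-probability testing bound. Our inequality holds with certainty and fills that role.
\item \textbf{An explicit scoring convention (\S\ref{sec:assumptions}).} Both proofs require that a build receive no credit for measurements that were available without it. We show that the theorem is false without this convention when the lookahead is at least two, and we prove a version that survives.
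\end{enumerate}

\paragraph{Scope of the claims.} The instances, the planner class, the separation, and the reason a myopic planner declines to build are all due to \citet{hd2026}. The facts about noisy bits that we use are classical. Our contribution is to notice that the most elementary of them suffices.

\section{Problem setting}\label{sec:setting}

A bit $q$ is drawn uniformly and hidden from the agent. A \emph{state} $s$ is the record of actions and outcomes so far, and a \emph{policy} assigns an available action to each state. For a tolerance $\varepsilon\in(0,\frac12)$, the goal set $G$ consists of the states in which some value of $q$ has posterior probability at least $1-\varepsilon$. Thus
\[ s\notin G \quad\Longleftrightarrow\quad \Pr[q=v\mid s]>\varepsilon \ \text{ for both } v\in\{0,1\}. \]
The cost of a run is the total paid until it enters $G$, and is infinite if it never does. We write $\OPT$ for the infimum of the expected cost over all policies.

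\section{The pathwise separation}\label{sec:separation}

\subsection{The instance family}

Let $d\ge1$ be an integer, $\gamma\in(0,1)$, and $c_b>0$. The instance $I(d,\gamma,c_b,\varepsilon)$ offers the following actions, with fresh noise at each use.
\begin{itemize}
\item The \textbf{direct probe} $\Bdir$ costs $1$ and can be used at any time. It reports $q$ with probability $(1+\gamma)/2$ and $1-q$ otherwise.
\item The \textbf{builds} $b_1,\dots,b_{d+1}$ cost $c_b$ each and must be performed in order. Their outcomes are independent of $q$.
\item The \textbf{precision probe} $\Bprec$ costs $1$, requires all $d+1$ builds, and reveals $q$.
\end{itemize}
Throughout, we put
\[ C=(d+1)c_b+1, \qquad \theta=\frac{1-\gamma}{1+\gamma}\in(0,1). \]

\subsection{The myopic class}\label{sec:class}

A myopic planner judges an action $a$ in state $s$ by its cost $c(a)$ and its \emph{ensemble} $O^{\le d}_{s,a}$. The ensemble describes the outcome of $a$ and the outcomes of follow-up actions within a horizon of $d$ steps. A build is not credited with measurements that were already available in $s$. This is the convention under which \citet{hd2026} argue; see \S\ref{sec:assumptions}.

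\begin{definition}[{\citealp[Definition~1]{hd2026}}]\label{def:class}
A score $F_s$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] it is a function $F_s(c,O)$ of cost and ensemble alone;
\item[(ii)] $F_s(c,O')\le F_s(c,O)$ whenever $O'$ is obtained from $O$ through a channel that does not depend on $q$;
\item[(iii)] an ensemble that is informative about $q$ scores strictly higher than one that is independent of $q$, whatever the two costs.
\end{enumerate}
A policy belongs to $\Pid$ if, in each state $s\notin G$, it takes an available action maximizing $F_s(c(a),O^{\le d}_{s,a})$ for an admissible $F_s$. Ties may be broken in any way.
\end{definition}

\subsection{The theorem and its proof}\label{sec:theorem}

\begin{theorem}[Unbounded suboptimality on every run]\label{thm:main}
Let $d\ge1$, $\rho>1$, and $c_b>0$. If $2\varepsilon\le\theta^{\rho C}$, then on $I(d,\gamma,c_b,\varepsilon)$ every run of every policy in $\Pid$ costs at least $\rho\cdot\OPT$.
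\end{theorem}

\begin{proof}
Performing the builds and then $\Bprec$ reaches $G$, so $\OPT\le C$.

In a state outside $G$ where nothing has been built, the choice is between $\Bdir$ and $b_1$. The ensemble of $\Bdir$ is informative, since $\gamma>0$ and $q$ is still uncertain. The ensemble of $b_1$ is independent of $q$, since $\Bdir$ is not credited to it and $\Bprec$ is $d+2$ steps away. By (iii), a policy in $\Pid$ takes $\Bdir$. Hence it never builds.

Under either value of $q$, a record $x$ of $t$ direct probes has probability between $(\frac{1-\gamma}{2})^t$ and $(\frac{1+\gamma}{2})^t$. So for both $v\in\{0,1\}$,
\begin{equation}\label{eq:bayes}
\Pr[q=v\mid x]=\frac{\frac12\Pr[x\mid q=v]}{\Pr[x]}\ \ge\ \frac12\,\theta^{\,t}.
\end{equation}
The right side exceeds $\varepsilon$ when $t<\rho C$. Every run therefore pays for at least $\rho C\ge\rho\cdot\OPT$ probes.
\end{proof}

The choice $\gamma=\frac13$, $c_b=1$, $\varepsilon=2^{-\rho(d+2)-1}$ satisfies the hypothesis. This gives Theorem~1 of \citet{hd2026}, which asks, for each $d$ and $\rho$, for parameters that force expected cost at least $\rho\cdot\OPT$ throughout $\Pid$. A small tolerance is not required. Because $\theta\to1$ as $\gamma\to0$, the hypothesis also holds for \emph{any} fixed $c_b$ and $\varepsilon$ once $\gamma$ is small, which is the regime of the original proof.

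\paragraph{The rate of divergence.} The original proof also shows that the expected myopic cost grows like $\gamma^{-2}$. This rate is not part of the theorem, but it too can be had without a testing bound.

\begin{proposition}[Exact expected cost]\label{prop:exact}
Let $k=\lceil \ln\frac{1-\varepsilon}{\varepsilon}/\ln\frac1\theta\rceil$. On $I(d,\gamma,c_b,\varepsilon)$, every policy in $\Pid$ has expected cost
\[ \frac{k}{\gamma}\cdot\frac{1-\theta^k}{1+\theta^k}\ \ge\ \frac{(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}}{\gamma\ln\frac{1+\gamma}{1-\gamma}}. \]
\end{proposition}

The right side is the bound stated in Appendix~A of \citet{hd2026}. The left side is the classical expected duration of a gambler's-ruin game, which we derive in Appendix~\ref{app:proofs}.

\subsection{Exploring planners}\label{sec:explore}

The instance $I_N(d,\gamma,c_b,\varepsilon)$ adds $N$ \emph{distractors} alongside each $b_i$. A distractor is a repeatable build that has the cost and prerequisite of $b_i$ and unlocks nothing. At each step, an \emph{$\varepsilon_0$-exploring} $\Pid$ policy takes a uniformly random available action with probability $\varepsilon_0$ and otherwise follows a $\Pid$ rule. The next statement implies Proposition~2 of \citet{hd2026}.

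\begin{proposition}[Separation under exploration]\label{prop:explore}
Let $d\ge1$, $\rho>1$, $c_b>0$, and $n=\lceil 2\rho C/\min(1,c_b)\rceil$. Suppose that $N\ge2n$ and $2\varepsilon\le\theta^n$. Then for every $\varepsilon_0\in(0,1]$, every $\varepsilon_0$-exploring $\Pid$ policy has expected cost at least $\rho\cdot\OPT$ on $I_N(d,\gamma,c_b,\varepsilon)$.
\end{proposition}

With probability at least one half, exploration misses $b_1$ during the first $n$ steps, and then \eqref{eq:bayes} rules out an early finish. Appendix~\ref{app:proofs} gives the details.

\subsection{Modeling assumptions}\label{sec:assumptions}

\citet[\S5.7]{hd2026} assume that builds are uninformative within the horizon, and the proof of their Lemma~1 applies condition~(iii) with $b_1$ as the uninformative action. That step is valid exactly when the ensemble of $b_1$ contains no direct probe. The convention in \S\ref{sec:class} therefore asks nothing beyond what their proof uses.

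Their description of the ensemble could, however, also be read \emph{inclusively}, as covering all feasible sequences of at most $d$ actions that begin with $a$. For $d=1$ the two readings agree. For $d\ge2$ the inclusive ensemble of $b_1$ contains later direct probes, so (iii) no longer applies. No other argument can rescue the unqualified statement under that reading, but a tie-breaking rule restores it.

\begin{proposition}[The inclusive reading]\label{prop:inclusive}
Let $d\ge2$, and define $\Pid$ using inclusive ensembles.
\begin{enumerate}
\item[(a)] On every instance $I(d,\gamma,c_b,\varepsilon)$, all policies belong to $\Pid$. Hence the separation fails for every $\rho>1$.
\item[(b)] If $c_b=1$, then Theorem~\ref{thm:main} and Proposition~\ref{prop:exact} hold for every policy in $\Pid$ that takes $\Bdir$ whenever its score ties $\Bdir$ with $b_1$.
\end{enumerate}
\end{proposition}

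The proof is in Appendix~\ref{app:proofs}. Part~(b) uses condition~(ii) in place of~(iii) and leaves the rest of the argument unchanged.

\section{Related work}

\paragraph{Capability gating.} The closest work, and the only earlier proof of the separation known to us, is \citet{hd2026}. The second paragraph of our proof is their indistinguishability argument with its auxiliary null action removed. The substantive change is the third paragraph, where \eqref{eq:bayes} replaces the reduction to sequential testing and the lower bound imported from that theory.

\paragraph{Sequential tests and bounded evidence.} Lower bounds on expected sample size go back to \citet{wald1945}; \citet{kaufmann2016} give a general change-of-measure form. Such bounds apply to every test with given error probabilities, including tests that sometimes stop very early on weak evidence. A posterior threshold excludes those tests, which is why less is needed here. The fact behind \eqref{eq:bayes}, that bounded likelihood ratios limit how quickly a belief can move, is folklore. It appears, for example, in the study of bounded beliefs in social learning \citep{smith2000}. Proposition~\ref{prop:exact} is the gambler's-ruin calculation \citep[Chapter~XIV]{feller1968}. \citet{pvv2025} use the same random walk in an elementary proof that the sequential probability ratio test is optimal for symmetric coins. We do not need that optimality, since the myopic planner's stopping rule is already fixed.

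\paragraph{Lower bounds for greedy information gathering.} \citet{gkr2010} give instances with $n$ hypotheses on which greedy information gain costs $\Omega(n/\log n)$ times the optimum, and \citet{chk2016} adapt their example. These instances exploit complementarity among tests that are all available from the start. They are earlier unbounded gaps for one-step rules, but they concern neither the gated instances nor the whole class $\Pid$.

\section{Discussion: scope and limitations}

\paragraph{Every run versus the average run.} For fixed $\varepsilon$, inequality~\eqref{eq:bayes} forces on the order of $1/\gamma$ probes. No bound valid on every run can have a larger order, because $k$ agreeing outcomes at the start end the run. The order $1/\gamma^2$ in Proposition~\ref{prop:exact} requires averaging, but an unbounded ratio does not.

\paragraph{What the argument uses.} The proof relies on a goal defined by the exact posterior and on a direct probe with bounded likelihood ratio. Both are features of the original instances. If the probe were occasionally conclusive, or the goal constrained only the average error, some runs could be short and a probabilistic estimate would again be needed. We make no claim about the planning algorithm or the experiments of \citet{hd2026}.

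\appendix

\section{Full proofs}\label{app:proofs}

Theorem~\ref{thm:main} was proved in full in \S\ref{sec:theorem} and uses nothing below.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The second paragraph of the proof of Theorem~\ref{thm:main} shows, for all parameter values, that the policy uses only $\Bdir$. Let $Z_t=1$ if the $t$-th probe reports $q$ and $Z_t=-1$ otherwise, and put $S_t=Z_1+\dots+Z_t$. The $Z_t$ are independent with mean $\gamma$. After $t$ probes, the larger of the two posterior probabilities is $1/(1+\theta^{|S_t|})$. This is at least $1-\varepsilon$ exactly when $|S_t|\ge k$. The cost is therefore $T=\min\{t:|S_t|=k\}$.

The event $\{T\ge t\}$ depends only on $Z_1,\dots,Z_{t-1}$, so the usual proof of Wald's identity gives
\[ \E\big[S_{\min(T,m)}\big]=\sum_{t=1}^m\E\big[Z_t\mathbf 1\{T\ge t\}\big]=\gamma\,\E[\min(T,m)]. \]
The left side is at most $k$ for all $m$, so $T$ is almost surely finite. Bounded convergence on the left and monotone convergence on the right yield $\E[S_T]=\gamma\,\E[T]$.

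Negating all steps is a bijection from paths that stop at $k$ to paths that stop at $-k$, and it multiplies the probability of each path by $\theta^k$. Hence $\Pr[S_T=-k]=\theta^k\Pr[S_T=k]$, and $\E[S_T]=k(1-\theta^k)/(1+\theta^k)$. This proves the formula. For the inequality, use $k\ge\ln\frac{1-\varepsilon}{\varepsilon}/\ln\frac1\theta$ and
\[ \frac{1-\theta^k}{1+\theta^k}=\frac{2}{1+\theta^k}-1\ge1-2\varepsilon. \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explore}]
The chain is still available, so $\OPT\le C$. Until $b_1$ is performed, the available actions are $\Bdir$, $b_1$, and $N$ distractors. None of these builds is credited with $\Bdir$ or reaches $\Bprec$ within the horizon, so by (iii) the $\Pid$ rule selects $\Bdir$. Each such step thus selects $b_1$ with probability $\varepsilon_0/(N+2)$. Let $A$ be the event that $b_1$ is not performed at any step $t\le n$. A union bound gives $\Pr[A]\ge1-n/(N+2)\ge\frac12$.

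On $A$, consider the record after $t<n$ steps. The action choices and the build outcomes contribute the same factors to its likelihood under $q=0$ and $q=1$, so they cancel in Bayes' rule. What remains is a record of at most $t$ direct probes. By \eqref{eq:bayes}, both values of $q$ have posterior probability at least $\theta^t/2>\theta^n/2\ge\varepsilon$. On $A$, the run therefore takes at least $n$ steps and costs at least $n\min(1,c_b)\ge2\rho C$. The expected cost is at least $\rho C\ge\rho\cdot\OPT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inclusive}]
(a) Let $F_s(c,O)$ be $1$ if $O$ is informative about $q$ and $0$ otherwise. Conditions (i) and (iii) are immediate. Condition~(ii) holds because a channel that does not depend on $q$ preserves independence from $q$. Outside $G$, every available action either is a probe or can be followed by $\Bdir$ within two steps. All actions therefore score $1$, and every policy maximizes $F_s$. Since $1\le\OPT\le C$, some policy has expected cost below $\rho\cdot\OPT$.

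(b) Fix a state outside $G$ in which nothing has been built. The precision probe is out of reach, so the feasible sequences of at most $d$ actions are exactly the words of length at most $d$ in the letters $\mathsf P$ (direct probe) and $\mathsf B$ (next build). The ensemble of $\Bdir$ covers the words $\mathsf Pw$ and that of $b_1$ covers the words $\mathsf Bw$, for the same suffixes $w$. Discard the first probe outcome, keep all later probe outcomes, and draw the build outcomes afresh from their known laws. This channel does not depend on $q$ and turns the first ensemble into the second. Both actions cost $1$, so by (ii) $\Bdir$ scores at least as high as $b_1$, and the policy takes it. The policy thus never builds, which is all that the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:exact} require of it.
\end{proof}

\end{document}
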